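\documentclass[12pt]{article}
\usepackage{times}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newcommand{\upperW}{\overline{w}}
\newcommand{\lowerW}{\underline{w}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}

\title{The Price of Strategy-Proofness in\\ Near-Feasible Stable Matching with Budget Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider matching between doctors and hospitals that have additive utilities and fixed wage budgets. Kawase and Iwasaki showed that a stable matching exists once each budget may grow by one wage. Their mechanism that is strategy-proof for doctors, however, may multiply a budget by the ratio of the largest wage to the smallest. We show that this loss is avoidable when each doctor costs the same at every hospital, as families and inseparable couples do. For such markets we give a deterministic, strategy-proof, polynomial-time mechanism whose outcome is exactly stable after the budgets are redistributed: no budget rises by more than the largest wage in the market, and the total does not fall. If no budget may fall, it suffices to add at most $m$ largest wages to each, where $m$ is the number of hospitals. For deterministic mechanisms, some dependence on $m$ is then unavoidable. For every finite table of wages, we also determine the least factor by which a deterministic strategy-proof mechanism must be allowed to inflate budgets, up to an additive term that depends only on the table and on $m$. It is the largest geometric mean of wage ratios around a cycle of the table.
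\end{abstract}

\noindent{\small\textbf{\textit{JEL Classification---}} C78, D47}

\section{Introduction}
This paper asks how far budgets must be relaxed before a matching mechanism can be both stable and strategy-proof. Budget constraints arise whenever applicants consume different amounts of a resource. Workers have different salaries, students need different stipends, and refugee families need different numbers of beds. We speak of doctors, hospitals, and wages throughout.

With budgets, a stable matching need not exist~\cite{MR86,MM10,Abizada}. Kawase and Iwasaki~\cite{KI17} therefore proposed to look for a matching that is stable under nearby budgets. Let $B_h$ be the budget of hospital $h$, and let $\upperW_h$ and $\lowerW_h$ be its largest and smallest wages. For additive utilities they gave two mechanisms. One needs a budget of less than $B_h+\upperW_h$, but doctors can manipulate it. The other is strategy-proof, but needs up to $\upperW_h\lceil B_h/\lowerW_h\rceil$. The first overrun is negligible for a large hospital, whereas the second is proportional to the budget. They recovered strategy-proofness with a small overrun when utilities are proportional to wages or equal across contracts.

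There is good reason to suspect that the proportional overrun is necessary in general. The standard route to strategy-proofness is deferred acceptance (DA) with choice functions that obey the law of aggregate demand~\cite{HM05}. Kawase and Iwasaki proved that their bound is almost tight for choice functions that satisfy this law and their compatibility condition, even when each doctor has a single wage. Roughly, a hospital that has once held many cheap doctors must remain willing to hold as many expensive ones.

Our main result avoids this barrier by giving up choice functions. Each hospital simulates the whole market with divisible doctors, and in its simulation it alone has one extra wage to spend. It then makes offers to the doctors above its own cutoff in its own simulation, and every doctor takes her best offer. Although the simulations disagree with one another, the resulting mechanism is exactly strategy-proof and exactly stable. For additive utilities and deterministic mechanisms, we prove the following.

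\begin{enumerate}
\item \emph{An additive overrun suffices under common wages} (Theorem~\ref{thm:main}). Suppose that each doctor has the same wage in all her contracts, and let $\upperW$ be the largest wage. Our mechanism is stable for budgets $B'_h\le B_h+\upperW$ with $\sum_hB'_h\ge\sum_hB_h$. If no budget may fall, it achieves $B_h\le B'_h\le B_h+(r_h+1)\upperW$, where $r_h$ is the number of hospitals that compete with $h$ for some doctor.

\item \emph{The exact factor for every wage table} (Theorems~\ref{thm:factor} and~\ref{thm:general}). To a table $T$ of wages we attach a number $\rho(T)\ge1$, the largest geometric mean of wage ratios around a cycle. Strategy-proofness is compatible with $B_h\le B'_h\le\rho(T)B_h+C_T(r_h+1)$ for a constant $C_T$. No strategy-proof mechanism of any form attains a smaller factor on all markets with this table, even with a fixed number of hospitals and arbitrarily large budgets.

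\item \emph{The additive term cannot be constant} (Theorem~\ref{thm:additive}). If no budget may fall, then even with common wages $1$ and $2$, there are markets with $m$ hospitals, for arbitrarily large $m$, that require an overrun of $\Omega(\log\log m)$.
\end{enumerate}

For illustration, take single doctors and inseparable couples, and $20$ hospitals with $1000$ positions each. The strategy-proof mechanism of~\cite{KI17} may need $2000$ positions at a hospital. Ours needs at most $1020$, or at most $1001$ if positions can be redistributed. More generally, what makes strategy-proofness expensive in large hospitals is inconsistency in the relative costs of doctors. A wide spread of wages affects only the additive term.

We next review other related work. Dean, Goemans, and Immorlica~\cite{DGI06} obtain stable assignments of jobs with sizes that overload each machine by at most one job. Nguyen and Vohra~\cite{NV18} obtain near-feasible stable matchings with general couples, and Wu, Xu, and Bir\'o~\cite{WXB26} reduce the capacity change to one. Like our first bound, theirs allow redistribution without reducing the total. Nguyen, Nguyen, and Teytelboym~\cite{NNT21} treat multidimensional constraints. None of these bounds comes with exact strategy-proofness. Other work keeps budgets hard and weakens stability. Strategy-proof mechanisms are then known for pairwise stability in a related model~\cite{Abizada}, for approximate stability~\cite{KI18}, and for a priority-respecting notion in refugee resettlement~\cite{DKT23}. Delacr\'etaz~\cite{Del19} studies relaxed stability for sizes one and two. Kannan et al.~\cite{KMRW15} use slack capacity to obtain approximate truthfulness with unit sizes.

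Several of our tools are standard. The divisible market is the stable allocation model of Ba\"iou and Balinski~\cite{BB02}, described by cutoffs as in Azevedo and Leshno~\cite{AL16}. We prove strategy-proofness by exhibiting a menu for each doctor; see~\cite{GHT23} for menus in ordinary DA. The manipulation behind Theorem~\ref{thm:factor} is a large-scale version of the one that arises when the law of aggregate demand fails~\cite{HM05}. To our knowledge, the use of a separately perturbed market for each hospital is new.

Section~\ref{sec:prelim} gives the model, and Section~\ref{sec:imp} gives the two impossibility results. Section~\ref{sec:pool} proves a pooling property of divisible markets, on which the mechanisms of Section~\ref{sec:mech} rest. The proofs in these two sections do not depend on Section~\ref{sec:imp}. Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}
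We use the additive model of~\cite{KI17}. A \emph{market} $(D,H,X,f,B)$ has a finite set $D$ of doctors, a set $H$ of $m$ hospitals, and a finite set $X\subseteq D\times H\times\mathbb{R}_{++}$ of contracts. Contract $x$ has doctor $x_D$, hospital $x_H$, and wage $x_W$. For $Y\subseteq X$, let $Y_d$ and $Y_h$ be the contracts of $d$ and of $h$ in $Y$, and let $w_h(Y)=\sum_{x\in Y_h}x_W$. Every doctor and hospital has at least one contract. Hospital $h$ has a budget $B_h>0$ and a utility $f_h(Y)=\sum_{x\in Y_h}f_h(x)$ with $f_h(x)\ge0$. These data are public.

Each doctor $d$ has a private strict preference $\succ_d$ over $X_d\cup\{\emptyset\}$. We write it as the \emph{list} of her acceptable contracts, best first. When she has at most one contract with each hospital, we list hospitals instead. A \emph{matching} $\mu\subseteq X$ contains at most one contract of each doctor. A contract is \emph{desired} at $\mu$ if its doctor strictly prefers it to her outcome in $\mu$.

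\begin{definition}[$B'$-stability]
Let $B'\in\mathbb{R}_+^H$. A matching $\mu$ is \emph{$B'$-stable} if its contracts are acceptable to their doctors and, for every hospital $h$, (i) $w_h(\mu)\le B'_h$, and (ii) no matching $Y\subseteq X_h$ made up of contracts in $\mu$ and desired contracts has $w_h(Y)\le B'_h$ and $f_h(Y)>f_h(\mu)$.
\end{definition}

A \emph{mechanism} for a market is a deterministic map from preference profiles to matchings. It is \emph{strategy-proof} if no doctor can ever obtain a better outcome by misreporting. It is \emph{stable with} given bounds on $B'$ if, at every profile, its output is $B'$-stable for some $B'$ within those bounds. As in~\cite{KI17}, $B'$ may depend on the profile, and hospitals may use all of $B'$ to block.

Two distinct hospitals are \emph{rivals} if some doctor has a contract in $X$ with each. Let $r_h\le m-1$ be the number of rivals of $h$, and let $\upperW=\max_{x\in X}x_W$. A market has \emph{common wages} if all contracts of each doctor have the same wage. This is matching with sizes, and wages $1$ and $2$ give single doctors and inseparable couples~\cite{MM10}.

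To describe general wages independently of the size of the market, we use a \emph{wage table}: a finite nonempty set $T$ of triples (grade, scale, wage) with positive wages. A market \emph{follows} $T$ if its doctors can be given grades, and its hospitals scales, so that every contract becomes an element of $T$. Every market follows its own contract set.

\begin{definition}[Distortion]
A \emph{cycle} of $T$ is a sequence $x_1,y_1,\dots,x_k,y_k$ of elements of $T$, with $k\ge1$ and repetitions allowed, in which $x_i$ and $y_i$ have the same scale, and $x_i$ and $y_{i+1}$ have the same grade (indices modulo $k$). The \emph{distortion} of $T$ is
\[
\rho(T)=\max_{\text{cycles}}\ \Bigl(\prod_{i=1}^k\frac{(y_i)_W}{(x_i)_W}\Bigr)^{1/k}.
\]
\end{definition}

Form the \emph{grade graph} by drawing, for all $x,y\in T$ with the same scale, an arc of weight $y_W/x_W$ from the grade of $x$ to the grade of $y$. Then $\rho(T)$ is the largest geometric mean weight of a directed cycle, so the maximum exists. It lies between $1$ and the largest ratio of two wages on one scale. It equals $1$ when each wage is the product of a factor for the grade and a factor for the scale.

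\section{Impossibility}\label{sec:imp}
We begin by showing why incentives are a problem even under common wages. The mechanism of~\cite{KI17} with an additive overrun is DA in which a hospital scans its applicants in decreasing order of utility per unit wage, and accepts the next one as long as it has spent less than its budget.

\begin{example}\label{ex:one}
Doctors $d_1,d_2$ have wage $1$, and $d_3,d_4$ have wage $2$. Hospitals $h_1,h_2,h_3$ have budgets $2,2,1$. The lists, and the orders by utility per unit wage, are
\begin{gather*}
d_1:(h_1,h_3),\qquad d_2:(h_1,h_3),\qquad d_3:(h_1,h_2),\qquad d_4:(h_2,h_1),\\
h_1:(d_4,d_1,d_2,d_3),\qquad h_2:(d_3,d_4),\qquad h_3:(d_2,d_1).
\end{gather*}
Hospital $h_1$ rejects $d_3$, who displaces $d_4$ at $h_2$. Then $d_4$ displaces both $d_1$ and $d_2$ at $h_1$, and $d_2$ takes $h_3$. So $d_1$ is unmatched. Had she listed only $h_3$, nobody would have been rejected, and she would have obtained $h_3$.
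\end{example}

Our impossibility results apply to all mechanisms. In their proofs, each doctor has at most one contract with each hospital, and utilities are \emph{lexicographic}: a hospital ranks its contracts and gives utility $2^t$ to the $t$th from the bottom. We use the following two facts.

\begin{lemma}\label{lem:basic}
In such a market:
\begin{enumerate}
\item[(S)] If $\mu$ is $B'$-stable and $x\in X_h$ is desired, then the wages of the contracts of $\mu_h$ ranked below $x$, plus the unspent amount $B'_h-w_h(\mu)$, sum to less than $x_W$.
\item[(P)] If a strategy-proof mechanism assigns $d$ to $h$, and $d$ alone changes to another list containing $h$, then she is assigned to $h$ or to a hospital before $h$ on the new list.
\end{enumerate}
\end{lemma}
\begin{proof}
If (S) fails, then $x$ and the contracts of $\mu_h$ ranked above it form a blocking set. If (P) fails, then a doctor whose true list is the new one gains by reporting the old one.
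\end{proof}

The first theorem shows that the distortion is a lower bound on the inflation factor, however small the wages are relative to the budgets.

\begin{theorem}\label{thm:factor}
For every wage table $T$ there is an integer $m$ with the following property. For all $1\le\gamma<\rho(T)$ and $\beta>0$, some market that follows $T$, with $m$ hospitals and all budgets at least $\beta$, has no strategy-proof mechanism that is stable with $B_h\le B'_h\le\gamma B_h$ for all $h$.
\end{theorem}

\begin{proof}
Take a cycle attaining $\rho=\rho(T)$. By traversing it twice if necessary, assume $k\ge2$. Put $u_i=(x_i)_W$ and $v_i=(y_i)_W$. Since $\prod_iv_i=\rho^k\prod_iu_i$, there are $\nu_i>0$ with $v_{i+1}\nu_i=\rho u_{i+1}\nu_{i+1}$ for all $i$ modulo $k$. Let $n_i=\lceil N\nu_i\rceil$ for a large $N$.

The hospitals are $h_1,\dots,h_k$ and $g$, with budgets $B_{h_i}=u_in_i$ and $B_g=\sqrt N$. Group $A_i$ consists of $n_i$ doctors, each of whom has wage $u_i$ at $h_i$ and wage $v_{i+1}$ at $h_{i+1}$. Members of $A_k$ also have wage $v_1$ at $g$. A further group $F$ consists of $n_k$ doctors with wage $v_1$ at $h_1$ and at $g$. This market follows $T$: give $h_i$ and $A_i$ the scale and grade of $x_i$, give $g$ the scale of $h_1$, and give $F$ the grade of $A_k$. Hospital $h_i$ ranks $A_{i-1}$ above $A_i$, hospital $h_1$ ranks $F$ between $A_k$ and $A_1$, and $g$ ranks $A_k$ above $F$.

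We have $\gamma B_{h_{i+1}}/v_{i+1}=(\gamma/\rho)N\nu_i+O(1)$. Hence, for large $N$, all budgets exceed $\beta$ and $\upperW$, and
\begin{equation}\label{eq:large}
n_i>\frac{v_i}{u_i}+\frac{\gamma B_{h_{i+1}}}{v_{i+1}}+\frac{\gamma B_g}{v_1}\qquad(i=1,\dots,k).
\end{equation}
Suppose that a mechanism as in the statement exists. Members of $A_i$ with $i<k$ will always list $(h_i,h_{i+1})$.

\emph{Step 1.} Let all of $F$ list $(g)$. If $h_1$ employs no member of $A_k$, then all of $A_i$ is at $h_i$ for every $i$. Indeed, $h_1$ then employs only members of $A_1$ and can afford them all, so by (S) it employs them all. Then $h_2$ employs only members of $A_2$, and so on.

This applies when all of $A_k$ list $(h_k)$. Change their lists to $(h_k,h_1,g)$ one at a time, from the highest ranked at $h_k$ to the lowest. After each change, the doctor concerned is still at $h_k$ by (P). Those who changed earlier are then at $h_k$ by (S), and the others do not list $h_1$. Thus all of $A_k$ is again at $h_k$. From now on they keep their new lists.

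\emph{Step 2.} Let each member of $F$ list $(g)$ or $(h_1,g)$. Call the outcome \emph{calm} if no member of $A_k\cup F$ desires $h_1$. We claim that if it is not calm, then all of $F$ is unmatched. By (S), $h_1$ then employs fewer than $v_1/u_1$ members of $A_1$. By~\eqref{eq:large}, some member of $A_1$ is unmatched. She desires $h_2$, which therefore employs fewer than $v_2/u_2$ members of $A_2$. Continuing, we find an unmatched member of $A_k$. She desires $h_1$ and $g$, so by (S) neither employs a member of $F$.

\emph{Step 3.} The outcome at the end of Step 1 is calm. Change the lists of $F$ to $(h_1,g)$ one at a time, from the highest ranked at $g$ to the lowest. In a calm outcome, $g$ employs only members of $F$ who have not yet changed. The next to change is the highest of those who have not, so she is at $g$ by (S). By (P) she is matched after her change, and by Step 2 the new outcome is calm. In the end $h_1$ employs all of $F$. Hence $n_k\le\gamma B_{h_1}/v_1$, contrary to~\eqref{eq:large}.
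\end{proof}

For two grades that cost $(1,R)$ on one scale and $(R,1)$ on another, with $R>1$, the distortion is $R$ and the proof uses three hospitals. The factor $\upperW_h/\lowerW_h$ of~\cite{KI17} is thus optimal in the worst case among all mechanisms.

Common wages have distortion one, and for them we will need only an additive term. The second theorem shows that this term must depend on the number of hospitals.

\begin{theorem}\label{thm:additive}
For every integer $\Delta\ge1$ there is a market with common wages in $\{1,2\}$, integer budgets, and $2^{2^{O(\Delta)}}$ hospitals that has no strategy-proof mechanism that is stable with $B_h\le B'_h\le B_h+\Delta$ for all $h$.
\end{theorem}

The proof is in Appendix~\ref{app:additive}. Applying the theorem with $2\Delta$ and adding $\Delta$ to every budget also rules out $|B'_h-B_h|\le\Delta$. So a strategy-proof mechanism cannot keep all capacity changes within a constant, as is done in~\cite{NV18,WXB26}, even when couples are inseparable.

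\section{New Tool: Pooling of Excess}\label{sec:pool}
This section studies a market in which doctors are divisible. Each doctor has a \emph{size} $s_d>0$, and each hospital has a \emph{capacity} $c_h\ge0$. Each hospital orders $X_h$ by utility per unit wage, $f_h(x)/x_W$, with ties broken in a fixed way. We call this its \emph{priority} order. Sizes, capacities, and priorities do not depend on the reports.

We treat two cases together. In the \emph{real case}, put $\delta=0$. In the \emph{integer case}, sizes, capacities, and the cutoffs below are all required to be integers, and we put $\delta=1$. In both cases let
\[
K=\max_{d}s_d-\delta\ge0.
\]
Write $t^+=\max\{t,0\}$, and let $\one_h$ be the unit vector of hospital $h$.

Lay out the contracts of $X_h$ from lowest to highest priority as consecutive intervals $[\theta_x,\theta_x+s_{x_D}]$ that cover $[0,\ell_h]$. A \emph{cutoff vector} is a point $p\in\prod_h[0,\ell_h]$. For a contract $x$ between $d$ and $h$, its \emph{opening} is the length of the part of its interval above the cutoff:
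\[
o_x(p)=\min\{s_d,\,(\theta_x+s_d-p_h)^+\}.
\]
We call $x$ \emph{fully open} if $p_h\le\theta_x$. A doctor pours her size into the openings in order of preference. Thus an acceptable contract $x$ of $d$ carries the \emph{mass}
\[
z_x(p)=\min\Bigl\{o_x(p),\ \Bigl(s_d-\sum_{y\succ_dx}o_y(p)\Bigr)^+\Bigr\},
\]
and an unacceptable contract carries none. If an acceptable $x$ is fully open, then the whole size $s_d$ lies on $x$ and better contracts. The \emph{load} of $h$ is $L_h(p)=\sum_{x\in X_h}z_x(p)$.

Loads are continuous in $p$, masses are integers in the integer case, and $L_h(p)=0$ when $p_h=\ell_h$. Raising $p_h$ by $\varepsilon$ reduces the openings at $h$ by $\varepsilon$ in total and changes no others. Also, the total mass of $d$ is the smaller of $s_d$ and the sum of her acceptable openings. This gives (L1) below, and (L2) follows from it.
\begin{enumerate}
\item[(L1)] If $p_h$ alone rises by $\varepsilon$, then $L_h$ falls by an amount in $[0,\varepsilon]$, no other load falls, and the total load does not rise.
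\item[(L2)] If $q\le p$ and $q_h=p_h$, then $L_h(q)\le L_h(p)$.
\end{enumerate}
For a capacity vector $\hat c\ge0$, call $p$ \emph{$\hat c$-feasible} if $L(p)\le\hat c$. The next lemma is standard.

\begin{lemma}\label{lem:least}
There is a least $\hat c$-feasible cutoff vector $p$, and $p_h>0$ implies $L_h(p)=\hat c_h$. For rational data it can be computed in polynomial time.
\end{lemma}
\begin{proof}
The feasible set is compact and contains $(\ell_h)_h$. By (L2) it is closed under coordinatewise minima, so it has a least element $p$. If $p_h>0$ and $L_h(p)<\hat c_h$, then by (L1) we could lower $p_h$ slightly (by one in the integer case) and keep feasibility. Appendix~\ref{app:compute} gives the algorithm.
\end{proof}

For a nonempty set $S\subseteq H$, define the \emph{excess}
\[
E(p,S)=\sum_{j\in S}\bigl(L_j(p)-c_j\bigr)+\sum_{j\notin S}\bigl(L_j(p)-c_j\bigr)^+.
\]
It counts overloads everywhere, but gives credit for spare capacity only within $S$. The key property is that the excess can be collected at a single member of $S$ without moving that member's cutoff.

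\begin{lemma}[Pooling]\label{lem:pool}
For every profile, cutoff vector $p$, and nonempty $S\subseteq H$, there are $g\in S$ and a cutoff vector $q$ such that
\[
q_g=p_g,\qquad L_g(q)\le c_g+\max\{E(p,S),-\delta\},\qquad L_j(q)\le c_j\quad(j\ne g).
\]
\end{lemma}
\begin{proof}
Consider the pairs $(q,U)$ such that $\emptyset\ne U\subseteq S$, the cutoff vector $q$ agrees with $p$ on $U$, and $E(q,U)\le E(p,S)$. One such pair is $(p,S)$. Choose a pair with $|U|$ minimum and, for this $U$, with $\sum_jq_j$ maximum. The maximum exists by compactness.

Suppose that $L_j(q)>c_j$ for some $j\notin U$. Then $q_j<\ell_j$, and we can raise $q_j$ slightly (by one in the integer case) while keeping $L_j\ge c_j$. The term of $j$ in $E(q,U)$ falls by as much as $L_j$ does. By (L1), the other terms together rise by no more than that. This contradicts the choice of $q$. Hence $L_j(q)\le c_j$ for all $j\notin U$.

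If $U=\{g\}$, then $L_g(q)-c_g=E(q,U)\le E(p,S)$, as required. If $|U|\ge2$, then any $j\in U$ with $L_j(q)\ge c_j$ could be removed from $U$ without changing $E(q,U)$. So every $j\in U$ has $L_j(q)<c_j$, and hence $L_j(q)\le c_j-\delta$. Any $g\in U$ then has the required properties.
\end{proof}

\section{Near-Feasible Strategy-Proof Mechanisms}\label{sec:mech}
Our mechanism is Algorithm~\ref{alg:main}. Hospital $h$ uses only its own coordinate of its own vector $p^h$. By Lemma~\ref{lem:least}, the running time is polynomial for rational data.

\begin{algorithm}[h]
\SetKwInOut{Input}{input}
\Input{sizes $s$, capacities $c$, priorities, reported lists\quad\textbf{output:} matching $\mu$}
\caption{Own-Slack Mechanism}\label{alg:main}
\ForEach{$h\in H$}{
  $p^h\leftarrow$ the least $(c+K\one_h)$-feasible cutoff vector\;
  $h$ \emph{offers} every $x\in X_h$ with $p^h_h\le\theta_x$\;
}
each doctor signs her best acceptable offered contract, if there is one\;
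\Return the set $\mu$ of signed contracts\;
\end{algorithm}

\begin{example}
In Example~\ref{ex:one}, take wages as sizes and budgets as capacities, so that $K=1$ in the integer case. With capacities $(3,2,1)$, hospital $h_1$ ends up holding $d_4$ and $d_1$, and it makes offers to these two. With capacities $(2,3,1)$, hospital $h_2$ holds $d_3$ and half of $d_4$, and it makes an offer only to $d_3$. With capacities $(2,2,2)$, hospital $h_3$ holds $d_2$ and $d_1$, and it makes offers to both. The outcome assigns $d_1$ and $d_4$ to $h_1$, $d_3$ to $h_2$, and $d_2$ to $h_3$. It is $(3,2,1)$-stable.
\end{example}

\subsection{Strategy-Proofness and Stability}
Lemma~\ref{lem:pool} with $S=\{h\}$ shows that, for every cutoff vector $p$,
\begin{equation}\label{eq:single}
E(p,\{h\})\le K\quad\Longrightarrow\quad p^h_h\le p_h.
\end{equation}
Indeed, the lemma yields a $(c+K\one_h)$-feasible vector $q$ with $q_h=p_h$.

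Let $L^{-d}$ and $E^{-d}$ be the loads and the excess when the list of $d$ is replaced by the empty list. Define the \emph{menu} $M_d$ as follows. A contract $x$ between $d$ and $h$ belongs to $M_d$ if some cutoff vector $p$ satisfies
\begin{equation}\label{eq:menu}
p_h\le\theta_x,\qquad L^{-d}_h(p)\le c_h+K-s_d,\qquad L^{-d}_j(p)\le c_j\quad(j\ne h).
\end{equation}
The menu does not depend on the report of $d$.

\begin{lemma}\label{lem:menu}
At every profile:
\begin{enumerate}
\item[(a)] Every contract in $M_d$ is offered.
\item[(b)] If $d$ signs $x\in X_h$, then $x\in M_d$, and under $p^h$ her whole size $s_d$ lies at $h$.
\end{enumerate}
Consequently, Algorithm~\ref{alg:main} is strategy-proof.
\end{lemma}
\begin{proof}
(a) Let $p$ satisfy~\eqref{eq:menu}. Restoring $d$ adds at most $s_d$ to the loads in total, so $E(p,\{h\})\le K$. By~\eqref{eq:single}, $p^h_h\le p_h\le\theta_x$.

(b) Let $t_j$ be the mass of $d$ at hospital $j$ under $p^h$. Since $x$ is acceptable and fully open under $p^h$, we have $\sum_jt_j=s_d$, and all this mass lies on $x$ and better contracts. Put $S=\{j\ne h: t_j>0\}$, and suppose that $S\ne\emptyset$. Then $t_h<s_d$, and so $t_h\le s_d-\delta\le K$.

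For each $j\in S$, choose a contract $y_j\succ_dx$ with $j$ that carries positive mass. Its opening is positive, so $p^h_j<\theta_{y_j}+s_d$. Define $p_j=\min\{p^h_j,\theta_{y_j}\}$ for $j\in S$, and $p_j=p^h_j$ otherwise. Passing from $p^h$ to $p$ changes only openings of contracts of $d$. Hence $L^{-d}_j(p)=L_j(p^h)-t_j$ for all $j$, and the feasibility of $p^h$ gives
\[
E^{-d}(p,S)\le-\sum_{j\in S}t_j+(K-t_h)^+=K-s_d.
\]
Apply Lemma~\ref{lem:pool} at the profile in which $d$ has the empty list. Since $K-s_d\ge-\delta$, it yields $g\in S$ and a vector satisfying~\eqref{eq:menu} for $y_g$. So $y_g\in M_d$, and $y_g$ is offered by (a). This is impossible, because $d$ signed the worse contract $x$. Therefore $S=\emptyset$ and $t_h=s_d$, and $p^h$ itself satisfies~\eqref{eq:menu} for $x$.

By (b), every report gives $d$ an element of $M_d\cup\{\emptyset\}$. By (a), the truthful report gives her an outcome at least as good as each of these.
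\end{proof}

Call $h$ \emph{selective} if $p^h_h>0$. Stability follows from the greedy knapsack argument used in~\cite{KI17}.

\begin{lemma}\label{lem:stable}
The output $\mu$ is $B'$-stable whenever $B'_h=w_h(\mu)$ for each selective $h$, and $B'_h\ge w_h(\mu)$ for every other $h$.
\end{lemma}
\begin{proof}
Only condition (ii) needs proof. A desired contract is not offered. A hospital that is not selective offers all its contracts, so it could block only with a subset of $\mu_h$, which cannot raise its utility. At a selective hospital, each desired contract has lower priority than each contract in $\mu_h$. Hence there is $\eta\ge0$ with $f_h(x)\ge\eta x_W$ on $\mu_h$ and $f_h(x)\le\eta x_W$ on the desired contracts. If $Y\subseteq X_h$ consists of such contracts and $w_h(Y)\le B'_h$, then
\[
f_h(Y)-f_h(\mu)=f_h(Y\setminus\mu)-f_h(\mu\setminus Y)\le\eta\,\bigl(w_h(Y)-w_h(\mu)\bigr)\le0.\qedhere
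\]
\end{proof}

\subsection{Common Wages}
It remains to show that $\mu$ is close to the capacities, although each hospital acts on a different simulation. Let $\sigma_h$ be the total size of the doctors who sign with $h$. Put $c'_h=\sigma_h$ if $h$ is selective, and $c'_h=\max\{c_h,\sigma_h\}$ otherwise. The next lemma holds for arbitrary wages.

\begin{lemma}\label{lem:loads}
We have $c_h-r_hK\le c'_h\le c_h+K$ for every $h$, and $\sum_hc'_h\ge\sum_hc_h$.
\end{lemma}
\begin{proof}
\emph{Upper bound.} By Lemma~\ref{lem:menu}(b), $\sigma_h\le L_h(p^h)\le c_h+K$.

\emph{Lower bound.} We may assume that $h$ is selective, so that $L_h(p^h)=c_h+K$ by Lemma~\ref{lem:least}. Let $R$ be its set of rivals, and let $q$ be the coordinatewise minimum of the vectors $p^g$ with $g\in R\cup\{h\}$. Each of them has $E(p^g,\{h\})\le K$, so $q_h=p^h_h$ by~\eqref{eq:single}.

Consider $j\ne h$. If $p^h_j=0$, then $L_j(q)\le L_j(p^h)$ by (L2). Otherwise $L_j(p^h)=c_j$. In that case choose $g\in R\cup\{h\}$ with $q_j=p^g_j$. By (L2), $L_j(q)\le L_j(p^g)$, which is at most $c_j+K$ if $j\in R$ and at most $c_j$ if $j\notin R$. So in passing from $p^h$ to $q$, the hospitals other than $h$ gain at most $r_hK$ in total. Since $q\le p^h$, the total load does not fall. Therefore
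\[
L_h(q)\ge c_h+K-r_hK.
\]
Under $q$, at most one contract of $h$ has a positive opening without being fully open, and it carries at most $K$. Let $x\in X_h$ be any other contract with $z_x(q)>0$. It is acceptable and offered, so its doctor signs $x$ or a better contract $y$. If $y$ were with a hospital $g\ne h$, then $g\in R$ and $q_g\le p^g_g\le\theta_y$, which would force $z_x(q)=0$. So she signs with $h$. Since no doctor has mass exceeding her size, $\sigma_h\ge L_h(q)-K\ge c_h-r_hK$.

\emph{Total.} Let $p^0$ be the least $c$-feasible vector, and let $H_+=\{h:p^0_h>0\}$. Since $p^h\le p^0$, a hospital outside $H_+$ is not selective, and so has $c'_h\ge c_h$.

Let $h\in H_+$, and let $x\in X_h$ have $z_x(p^0)>0$. To make $x$ fully open we need to lower $p^0_h$ by less than $s_{x_D}$, hence by at most $K$. By (L1) the result is $(c+K\one_h)$-feasible, so $x$ is offered. Its doctor thus signs $x$ or a better contract. She does not sign outside $H_+$, because a better contract there is fully open under $p^0$ and would force $z_x(p^0)=0$. Hence every doctor with mass in $H_+$ under $p^0$ signs in $H_+$, and
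\[
\sum_{h\in H_+}c'_h\ge\sum_{h\in H_+}\sigma_h\ge\sum_{h\in H_+}L_h(p^0)=\sum_{h\in H_+}c_h.\qedhere
\]
\end{proof}

Together, the three lemmas give our main result.

\begin{theorem}\label{thm:main}
Consider a market with additive utilities and common wages. Let $K=\upperW-1$ if all wages and budgets are integers, and $K=\upperW$ otherwise. For each of the following bounds, there is a strategy-proof mechanism that is stable with those bounds and runs in polynomial time on rational data.
\begin{enumerate}
\item[(i)] \emph{Redistribution:} $B_h-r_hK\le B'_h\le B_h+K$ for all $h$, and $\sum_hB'_h\ge\sum_hB_h$.
\item[(ii)] \emph{Increases only:} $B_h\le B'_h\le B_h+(r_h+1)K$ for all $h$.
\item[(iii)] \emph{Hard budgets,} provided that every budget is at least $K$: $B'_h\le B_h$ for all $h$, and $\sum_h(B_h-B'_h)\le mK$.
\end{enumerate}
\end{theorem}
\begin{proof}
Run Algorithm~\ref{alg:main} with wages as sizes, and with $c_h=B_h$, $c_h=B_h+r_hK$, or $c_h=B_h-K$, respectively. Then $\sigma_h=w_h(\mu)$. Set $B'=c'$ and apply Lemmas~\ref{lem:menu}, \ref{lem:stable}, and~\ref{lem:loads}.
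\end{proof}

For inseparable couples, $K=1$. Part (i) then adds at most one position to any hospital, the same ceiling as in the manipulable mechanism of~\cite{KI17}. Note also that Algorithm~\ref{alg:main} and Lemmas~\ref{lem:menu} and~\ref{lem:loads} use only the priority orders, which may be arbitrary. Part (iii) therefore applies to the placement of families by priority under hard capacities. It is strategy-proof, and it never turns a family away in favor of one with lower priority. The hospitals that turn anyone away leave at most $mK$ places empty in total.

\subsection{General Wages}
For general wages we choose the sizes to be as nearly proportional to the wages as the table permits.

\begin{theorem}\label{thm:general}
For every wage table $T$ there is a constant $C_T$ such that every market with additive utilities that follows $T$ has a strategy-proof mechanism that is stable with
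\[
B_h\le B'_h\le\rho(T)\,B_h+C_T\,(r_h+1)\qquad\text{for all }h.
\]
\end{theorem}
\begin{proof}
Let $\rho=\rho(T)$. Give an arc of weight $y_W/x_W$ in the grade graph the length $\log\rho-\log(y_W/x_W)$. No cycle has negative length. So there is a shortest-path potential $\varphi$ on the grades, which increases along each arc by at most its length. Put $s=e^{-\varphi}$, and write $s(x)$ for its value at the grade of $x$. Then $y_W/s(y)\le\rho\,x_W/s(x)$ whenever $x,y\in T$ have the same scale. For each scale, let $\lambda$ be the minimum of $x_W/s(x)$ over its elements. Put $C_T=\rho\cdot\max s\cdot\max\lambda$.

In a market that follows $T$, let doctors inherit $s$ from their grades and hospitals inherit $\lambda$ from their scales. Every contract $x$ between $d$ and $h$ satisfies $\lambda_hs_d\le x_W\le\rho\lambda_hs_d$. Run Algorithm~\ref{alg:main} in the real case with $c_h=B_h/\lambda_h+r_hK$. By Lemma~\ref{lem:loads}, a selective hospital has $w_h(\mu)\ge\lambda_h\sigma_h\ge B_h$, and every hospital has
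\[
w_h(\mu)\le\rho\lambda_h(c_h+K)\le\rho B_h+C_T(r_h+1).
\]
Lemmas~\ref{lem:menu} and~\ref{lem:stable}, with $B'_h=\max\{B_h,w_h(\mu)\}$, complete the proof.
\end{proof}

By Theorems~\ref{thm:factor} and~\ref{thm:general}, $\rho(T)$ is the least $\gamma\ge1$ for which strategy-proof mechanisms can guarantee $B_h\le B'_h\le\gamma B_h+C$ in all markets that follow $T$, with $C$ depending only on $T$ and $m$. Indeed, if $\gamma<\gamma'<\rho(T)$, then $\gamma B_h+C\le\gamma'B_h$ for large budgets. In particular, a purely additive overrun is possible exactly when every wage is the product of a factor for the grade and a factor for the scale.

\section{Conclusion}\label{sec:concl}
We have shown that, under common wages and additive utilities, exact stability and exact strategy-proofness require only budget changes that do not grow with the budgets. For every wage table, we have identified the optimal inflation factor as its distortion. One mechanism achieves both, by letting each hospital take its cutoff from a divisible market in which it alone has slack.

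The order of the additive term remains open. For inseparable couples with no budget reductions, it lies between $\Omega(\log\log m)$ and $m$. Our incentive guarantee also concerns individual doctors only, and we do not know what overrun is needed to prevent manipulation by groups.

\begin{thebibliography}{99}\small
\bibitem{Abizada} A.~Abizada. Stability and incentives for college admissions with budget constraints. \emph{Theoretical Economics}, 11:735--756, 2016.
\bibitem{AL16} E.~M. Azevedo and J.~D. Leshno. A supply and demand framework for two-sided matching markets. \emph{Journal of Political Economy}, 124(5), 2016.
\bibitem{BB02} M.~Ba\"iou and M.~Balinski. The stable allocation (or ordinal transportation) problem. \emph{Mathematics of Operations Research}, 27, 2002.
\bibitem{DGI06} B.~C. Dean, M.~X. Goemans, and N.~Immorlica. The unsplittable stable marriage problem. In \emph{IFIP TCS}, 2006.
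\bibitem{DM10} B.~C. Dean and S.~Munshi. Faster algorithms for stable allocation problems. \emph{Algorithmica}, 58, 2010.
\bibitem{Del19} D.~Delacr\'etaz. Stability in matching markets with sizes. Working paper, 2019.
\bibitem{DKT23} D.~Delacr\'etaz, S.~D. Kominers, and A.~Teytelboym. Matching mechanisms for refugee resettlement. \emph{American Economic Review}, 113(10), 2023.
\bibitem{GHT23} Y.~A. Gonczarowski, O.~Heffetz, and C.~Thomas. Strategyproofness-exposing mechanism descriptions. In \emph{EC}, 2023.
\bibitem{HM05} J.~W. Hatfield and P.~R. Milgrom. Matching with contracts. \emph{American Economic Review}, 95(4), 2005.
\bibitem{KMRW15} S.~Kannan, J.~Morgenstern, A.~Roth, and Z.~S. Wu. Approximately stable, school optimal, and student-truthful many-to-one matchings (via differential privacy). In \emph{SODA}, 2015.
\bibitem{KI17} Y.~Kawase and A.~Iwasaki. Near-feasible stable matchings with budget constraints. In \emph{IJCAI}, pages 242--248, 2017. Full version: arXiv:1705.07643.
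\bibitem{KI18} Y.~Kawase and A.~Iwasaki. Approximately stable matchings with budget constraints. In \emph{AAAI}, 2018. arXiv:1711.07359.
\bibitem{MM10} E.~J. McDermid and D.~F. Manlove. Keeping partners together: algorithmic results for the hospitals/residents problem with couples. \emph{Journal of Combinatorial Optimization}, 19, 2010.
\bibitem{MR86} S.~J. Mongell and A.~E. Roth. A note on job matching with budget constraints. \emph{Economics Letters}, 21, 1986.
\bibitem{NNT21} H.~Nguyen, T.~Nguyen, and A.~Teytelboym. Stability in matching markets with complex constraints. \emph{Management Science}, 67(12), 2021.
\bibitem{NV18} T.~Nguyen and R.~Vohra. Near-feasible stable matchings with couples. \emph{American Economic Review}, 108(11):3154--3169, 2018.
\bibitem{WXB26} Z.~Wu, G.~Xu, and P.~Bir\'o. Capacity modification for matching with couples: an integer programming and computational study. arXiv:2610.32793, 2026.
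\end{thebibliography}

\appendix
\section{Proof of Theorem~\ref{thm:additive}}\label{app:additive}
Call a doctor with wage $1$ a \emph{single}, and one with wage $2$ a \emph{couple}. We construct a market and suppose that it has a strategy-proof mechanism that is stable with $B_h\le B'_h\le B_h+\Delta$. We then force some hospital to admit one couple after another until its budget is exhausted. We use (S) and (P) from Lemma~\ref{lem:basic}.

\paragraph{Loops.}
A \emph{loop} with integer budget $B_g$ consists of two hospitals $g,g'$ and $n=B_g+\Delta+2$ singles, called \emph{residents}, who always list $(g',g)$. The budgets of $g$ and $g'$ are $B_g$ and $n$. Other doctors with contracts at $g$ and $g'$ are \emph{visitors}. Residents rank above all visitors at $g$, and below all visitors at $g'$. In an outcome $\mu$ of the mechanism, let $V$ be the total wage of the visitors employed by $g$ or $g'$.

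\begin{lemma}\label{lem:loop}
(a) If $V\le B_g-2$, then nobody desires $g$. (b) If $g$ employs a visitor, then $V\le B_g+2\Delta$ and no visitor desires $g'$.
\end{lemma}
\begin{proof}
(a) Either all residents are at $g'$, or one of them desires $g'$, in which case (S) gives $w_{g'}(\mu)>n-1$. In both cases $w_{g'}(\mu)\ge n$. Since the two hospitals pay at most $V+n$ together, $w_g(\mu)\le V\le B_g-2$. Now apply (S).

(b) By (S), no resident desires $g$, so all residents are matched. Hence $V+n\le B_g+n+2\Delta$. Moreover, $g$ employs at most $B_g+\Delta$ residents, so $g'$ employs at least two. By (S), no visitor desires $g'$.
\end{proof}

\paragraph{The market.}
Put $k=2\Delta+3$ and $\alpha_0=1$. For $i=1,\dots,k$, put
\[
N_i=\frac{2k}{\alpha_{i-1}},\qquad \alpha_i=\frac{\alpha_{i-1}}{4N_i},\qquad \Lambda_i=N_1\cdots N_i.
\]
The numbers $N_i$ and $1/\alpha_i$ are integers. Take a rooted tree of height $k$ in which each node of height $i\ge1$ has $N_i$ ordered children, and so has $\Lambda_i$ leaves below it. Place a loop at every node.

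The loop $(h,h')$ at a leaf has budget $2k+3$. Its visitors, which we say \emph{belong} to the leaf, are
\[
a_1,e_1,b_1,\ a_2,e_2,b_2,\ \dots,\ a_k,e_k,b_k,\ a_{k+1},
\]
in increasing order of rank at $h$. The $b_i$ are couples, and the others are singles.

The loop $(g,g')$ at a node of height $i\ge1$ has budget $2\Lambda_i+N_i-k+2$. Its visitors are the doctors $a_i$ and $b_i$ of all leaves below it. Hospital $g$ ranks the couples below a later child above those below an earlier child. Rankings not specified are arbitrary.

The \emph{initial lists} at a leaf are $(h)$ for each $a_i$, $(h,h')$ for each $e_i$, and $(g,g')$ for $b_i$, where $(g,g')$ is the loop at the ancestor of height $i$.

Since $8k/\alpha_i=(8k/\alpha_{i-1})^2$, the number of hospitals is at most $4\Lambda_k\le4/\alpha_k\le(8k)^{2^k}$, which is $2^{2^{O(\Delta)}}$.

\begin{lemma}\label{lem:tree}
For each node $v$ of height $i$, there is a way to draw at random a \emph{target} leaf below $v$, together with lists for all doctors belonging to leaves below $v$, with the following properties.
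\begin{enumerate}
\item[(1)] At the target, whose loop we denote by $(h,h')$, the couples $b_1,\dots,b_i$ list $(h,h')$. At every leaf below $v$, all $e_j$, and all $a_j$ and $b_j$ with $j>i$, have their initial lists.
\item[(2)] For any fixed lists of the doctors belonging to the remaining leaves, the mechanism assigns the target's doctor $a_{i+1}$ to $h$ with probability at least $\alpha_i$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use induction on $i$. At a leaf, take the initial lists. Then $V\le2k+1$, so $a_1$ is at $h$ by Lemma~\ref{lem:loop}(a).

Let $i\ge1$. Write $N=N_i$ and $\alpha=\alpha_{i-1}$, and let $(g,g')$ be the loop at $v$. Make independent draws for the $N$ children. For the target of child $j$, write $a^j,e^j,b^j$ for its doctors $a_i,e_i,b_i$, and $(h_j,h'_j)$ for its loop. Change the list of each $a^j$ from $(h_j)$ to $(h_j,g,g')$, and call the resulting lists $P_0$. For $t=1,\dots,N$, obtain $P_t$ from $P_{t-1}$ by changing the list of $b^t$ from $(g,g')$ to $(h_t,g,g')$.

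The draw for $v$ is as follows. Choose $j\in\{1,\dots,N\}$ uniformly, and let $t$ be $j$ or $N$ according to a fair coin. Take the target of child $j$, and take $P_t$ with the list of $b^j$ changed to $(h_j,h'_j)$. Property (1) holds. To prove (2), fix the lists at the remaining leaves.

Let $Z$ be the number of indices $j$ for which $a^j$ is at $h_j$ under $P_0$. Condition on the draws for all children other than $j$. This fixes all lists in $P_0$ outside the subtree of child $j$. By induction, $a^j$ would be at $h_j$ with probability at least $\alpha$ if she listed $(h_j)$. By (P) the same holds under $P_0$. Thus $\alpha N\le\mathbb{E}Z\le k+N\Pr[Z\ge k]$, and so $\Pr[Z\ge k]\ge\alpha/2$.

We claim that if $Z\ge k$, then for some $j$ and some $t\in\{j,N\}$, the couple $b^j$ is at $h_j$ under $P_t$. Suppose not. The visitors who list $g$ or $g'$ are the $\Lambda_i$ couples and $a^1,\dots,a^N$. Under $P_0$, the loop at $v$ therefore has $V\le2\Lambda_i+N-k=B_g-2$, and $b^1$ is at $g$ by Lemma~\ref{lem:loop}(a). If $b^t$ is at $g$ under $P_{t-1}$, then by (P) it is at $h_t$ or $g$ under $P_t$, and hence at $g$ by our supposition. If $t<N$, then (S) shows that $b^{t+1}$ is at $g$ under $P_t$ as well. It follows that $b^N$ is at $g$ under $P_N$.

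Under $P_N$, each $b^j$ desires $h_j$. So $a^j$ is not at $h_j$: otherwise $e^j$ would be there by (S), and the two together would violate (S) for $b^j$. By Lemma~\ref{lem:loop}(b), no visitor desires $g'$. Hence all the $a^j$ and all $\Lambda_i$ couples are at $g$ or $g'$. This gives $V=2\Lambda_i+N=B_g+2\Delta+1$, contrary to Lemma~\ref{lem:loop}(b). The claim follows.

Thus, with probability at least $(\alpha/2)/(2N)=\alpha_i$, the chosen pair $(j,t)$ has $b^j$ at $h_j$ under $P_t$. By (P), this couple stays there when its list becomes $(h_j,h'_j)$. By (S), the target's doctor $a_{i+1}$ is then at $h_j$ too.
\end{proof}

Apply Lemma~\ref{lem:tree} to the root. Since $\alpha_k>0$, there are a profile and a leaf at which $h$ employs $a_{k+1}$ while all $e_i$ and $b_i$ list $(h,h')$. By Lemma~\ref{lem:loop}(b), they are all at $h$ or $h'$, and
\[
3k+1\le V\le2k+3+2\Delta=3k.
\]
This contradiction proves Theorem~\ref{thm:additive}.\qed

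\section{Computing the Least Feasible Cutoffs}\label{app:compute}
For completeness, we adapt the path-and-cycle method for stable allocations~\cite{BB02,DM10}. Scale the sizes and capacities to integers, and let $p^*$ be the least real $\hat c$-feasible vector. Start from $p=0$, and raise one cutoff at a time, only while its hospital is overloaded. By (L2), $h$ is not overloaded when $p\le p^*$ and $p_h=p^*_h$. So $p\le p^*$ throughout, and the process can end only at $p^*$.

An \emph{event} occurs when some opening $o_x$ first reaches zero, or when $\sum_{y\succeq_dx}o_y\le s_d$ first holds for an acceptable contract $x$ of some doctor $d$. These conditions persist as cutoffs rise, so there are at most $2|X|$ events. Between events, each doctor fills the openings of a fixed initial part of her list, and puts the remainder on the next contract, if any. Raising $p_h$ shrinks one fixed opening. It therefore either changes no load, or moves load at unit rate from $h$ to one fixed other hospital or out of the market.

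Proceed as follows, restarting whenever an event occurs. If raising the cutoff of an overloaded hospital changes no load, raise it until the next event. The movements of load form a digraph with outdegree at most one. Clear the overloads at hospitals not on cycles in topological order. Then go twice around each cycle, clearing overloads in turn. If an overload $\varepsilon>0$ remains on a cycle, then all other hospitals on it are exactly full, and each further round raises every cutoff on the cycle by $\varepsilon$. Skip, by integer division, all complete rounds before the next event, and carry out the round that contains it.

Each phase takes polynomially many operations and ends with an event or a feasible vector. All stopping points are integer vectors bounded by $(\ell_h)_h$. Hence the running time is polynomial. Moreover $p^*$ is integral, so it is also the least feasible vector in the integer case.

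\end{document}
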